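# Combinatorial Blocking Bandits with Coarsely Known Rewards

Claude

*Autonomous unpublished manuscript*

## Abstract

In *combinatorial blocking bandits*, a player pulls a feasible set of arms at each round, and every pulled arm becomes unavailable for a random time. Given the exact mean rewards and an $(\alpha,\beta)$-approximation oracle, the greedy heuristic collects a fraction $\rho=\frac{\alpha\beta}{1+\alpha\beta}$ of the optimum. We ask how accurately the means must be known for this ratio to survive. The answer is a sharp threshold: estimates within a *factor* $1+\alpha\beta$ suffice, with no loss in the ratio, and for an exact oracle no algorithm tolerates a larger factor. Our algorithm calls the oracle once per round and knows neither the delay distributions nor the horizon. When the means are unknown, the same method has $\rho$-regret $\mathcal O(k\log^2T)$ for $k$ arms and $T$ rounds, provided that the oracle is fixed and the delays have bounded coefficient of variation. This bound involves no gaps, set sizes or delay lengths, and it is optimal up to the logarithms. The previous bound was $\mathcal O(\sqrt{krT\log T}+kd_{\max})$, for sets of size at most $r$ and delays at most $d_{\max}$. We show that optimistic index policies cannot avoid a term of order $\sqrt{krT}$.

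## 1 Introduction

A growing line of work studies bandit problems in which playing an arm affects its near future. In *blocking bandits* (Basu et al., 2019), a played arm cannot be used again until its *delay* has passed. Atsidakou et al. (2021) extended this model to random delays and general feasibility constraints. They determined the approximation ratio of the greedy heuristic for known means, and then bounded the cost of learning the means.

In this paper, we ask a question that lies between these two steps: *how much does the player need to know about the rewards in order to obtain the greedy ratio?* One would expect a relative error $\epsilon$ in the means to cost a fraction of order $\epsilon$ of the guarantee. This is what happens to the greedy heuristic, and it is the source of the $\sqrt T$ term in the known regret bound. We show that the cost can be zero. With an exact oracle, for example, the ratio $\frac12$ remains attainable after every mean has been rounded up to a power of two.

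### 1.1 Central Challenges and Main Contributions

**Model.** We work in the model of Atsidakou et al. (2021), with downward-closed constraints and an $(\alpha,\beta)$-oracle. We write $a=\alpha\beta$ and $\rho=\frac a{1+a}$. In the *coarse-information setting*, the player is given the means up to a factor $\gamma$ and never sees a reward. In the *bandit setting*, she starts with no information and sees the rewards of the arms she plays.

**Challenge: Errors and blocking compound.** The greedy heuristic loses once because it ranks the feasible sets wrongly, and again because its choices block arms that a better schedule needs.

**Contribution 1:** We determine which of these losses are forced. For an exact oracle, no algorithm exceeds the ratio $\frac1\gamma$, while the greedy heuristic obtains only $\frac1{1+\gamma}$. In the bandit setting, confidence bonuses are errors of the same harmful kind. We construct instances where every optimistic index policy has $\frac12$-regret $\Omega(\sqrt{krT})$.

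**Challenge: Neutralizing errors that cannot be detected.** Without feedback, the player cannot tell which arms she overestimates.

**Contribution 2:** We show that she does not need to. Roughly, a moderate overestimate is harmless if the arm is blocked for less than a $\rho$-fraction of the time, and an underestimate is harmless if it is blocked for more. Our algorithm raises the weight of an arm while it waits and lowers it after each blocking period. It attains the asymptotic ratio
$$\min\Big\{\frac a\gamma,\ \frac a{1+a}\Big\},$$
so only the larger of the two losses is paid. For an exact oracle this is optimal for every $\gamma\ge2$, and the ratio $\frac12$ is attainable if and only if $\gamma\le2$.

**Challenge: Bandit algorithm.** Adjusting the weights has an additive cost of its own, of order $\sqrt T$. The adjustment is also driven by delays that are random, have unknown scale, and may be correlated with the rewards.

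**Contribution 3:** We run the adjustment inside shrinking confidence intervals, with a self-normalized step size. For fixed $a$, the $\rho$-regret is
$$\mathcal O\Big(\sum_i\big(\sqrt{\kappa_i}\,\log^2T+\kappa_i\big)\Big),\qquad \kappa_i=\frac{\mathbb E[D_i^2]}{\mathbb E[D_i]^2},$$
where $D_i$ is the delay of arm $i$. For deterministic, uniform or geometric delays of any length, $\kappa_i\le2$ and the bound is $\mathcal O(k\log^2T)$. We complement it with a lower bound of $\Omega(k)$.

### 1.2 Related Work

Regret against a fraction of the optimum is the usual measure for learning with approximation oracles (Kakade et al., 2009; Wang & Chen, 2017). Without blocking, the *exact* minimax regret of stochastic combinatorial semi-bandits is $\tilde\Theta(\sqrt{krT})$ (Kveton et al., 2015).

The closest work is that of Atsidakou et al. (2021), from whom we take the comparison with the optimal expected pulling rates (Lemma 1). They prove $\rho$-regret $\mathcal O(\sqrt{krT\log T}+kd_{\max})$, as well as a logarithmic bound that scales with $r$ and with inverse gaps. We know of no later improvement. They argue that these rates are optimal by appeal to Kveton et al. (2015). That lower bound concerns exact regret, and our results show that it does not carry over to $\rho$-regret.

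Bounds polynomial in $T$ also appear, at other approximation factors, for matroid constraints (Papadigenopoulos & Caramanis, 2021) and recharging payoffs (Papadigenopoulos et al., 2022). Offline-to-online reductions such as that of Nie et al. (2023) use a notion of robustness in which the guarantee degrades linearly with the error.

It is known that regret can be very small at a factor *strictly below* the one an algorithm attains (Foster et al., 2016; Quinn & Aggarwal, 2026). The price is polynomial in the inverse of the margin. Delays of length at most $d$ provide a margin of order $1/d$, as in the ratio $\frac d{2d-1}$ of Basu et al. (2021), so this route costs a polynomial in $d$. Our bound does not pay this price, and such a margin could not absorb errors of a factor of two.

Discounting a resource according to its use is familiar from budgeted allocation and pacing (Mehta et al., 2007; Balseiro & Gur, 2019). Our update is a projected gradient step (Zinkevich, 2003) with adaptive step sizes in the style of Duchi et al. (2011). Here it serves to cancel estimation error.

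## 2 Preliminaries

Let $A$ be a set of $k$ arms and $T$ an unknown horizon. The $n$-th play of arm $i$ produces a reward $X_{i,n}\in[0,1]$ and a delay $D_{i,n}\in\mathbb N_{\ge1}$. If this play occurs at round $t$, the arm is next available at round $t+D_{i,n}$, at which point the player learns the delay. All arms are initially available. The pairs $(X_{i,n},D_{i,n})$ are independent, and identically distributed for each arm. The two entries of a pair may be correlated.

Let $\mu_i$ and $d_i$ be the mean reward and the mean delay of arm $i$. We only require the delays to have finite second moments, and we set
$$\kappa_i=\mathbb E[D_{i,1}^2]/d_i^2,\qquad K=\sum_{i\in A}\kappa_i,\qquad \bar d=\max_{i\in A}d_i .$$
If all delays are at most $d_{\max}$, then $K\le kd_{\max}$.

Let $\mathcal I$ be the family of feasible sets and $r$ the size of its largest member. At round $t$ the player sees the set $F_t$ of available arms and plays a feasible set $A_t\subseteq F_t$. For $w\in\mathbb R^k_{\ge0}$, we write $w(S)=\sum_{i\in S}w_i$, and we let $\mathrm{OPT}_w(S)$ be a heaviest feasible subset of $S$.

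**Definition 1 (Oracle).** On input $(w,S)$, an $(\alpha,\beta)$-oracle returns a feasible set $f_w(S)\subseteq S$. Conditionally on the past, this set has weight at least $\alpha\cdot w(\mathrm{OPT}_w(S))$ with probability at least $\beta$.

Our algorithms take $a=\alpha\beta$ as an input. We keep the two conditions of Atsidakou et al. (2021).

**Condition 1.** No policy, including the optimal one, has information about the outcome of a play before making it.

**Condition 2.** The family $\mathcal I$ is closed under taking subsets.

Let $N_i$ be the number of plays of arm $i$ in $T$ rounds. By Condition 1, a policy $\pi$ has expected reward $\mathrm{Rew}^\pi(T)=\sum_i\mu_i\mathbb E[N_i]$. Let $\mathrm{Rew}^*(T)$ be the optimal value for a player who knows $T$ and all the distributions. The *$\rho$-regret* is
$$\mathrm{Reg}^\pi_\rho(T)=\rho\,\mathrm{Rew}^*(T)-\mathrm{Rew}^\pi(T).$$

**Definition 2 ($\gamma$-estimate).** For $\gamma\ge1$, a vector $u\in[0,1]^k$ is a *$\gamma$-estimate* of $\mu$ if $\mu_i\le u_i\le\gamma\mu_i$ for every arm $i$.

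## 3 Unconditional Hardness

The results of this section use deterministic delays and no complexity assumptions. We first bound what any algorithm can do with a $\gamma$-estimate.

**Theorem 1.** *Let $\gamma\ge1$ and $\epsilon>0$. There are a feasible family, delays and a vector $u$ with the following property. For every $T$ and every policy $\pi$ that sees no rewards, $u$ is a $\gamma$-estimate of some $\mu$ for which*
$$\mathrm{Rew}^\pi(T)\le(1/\gamma+\epsilon)\,\mathrm{Rew}^*(T).$$
*For rational $\alpha$ and a suitable $(\alpha,\beta)$-oracle, the same holds with $a/\gamma$ in place of $1/\gamma$, for policies that make one oracle call per round and play a subset of its answer.*

*Proof.* Take $g\ge1/\epsilon$ disjoint groups of $m$ arms, with $\alpha m$ an integer. The feasible sets are the subsets of the groups, all delays are $1$, and $u\equiv1$. With probability $\beta$, the oracle finds the group of largest weight within $S$ and returns its $\alpha m$ heaviest arms in $S$ (all of them, if there are fewer). Otherwise it returns $\emptyset$.

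A policy of the restricted kind makes at most $amT$ plays in expectation. When $a=1$, so does every policy. Hence some group receives at most $amT/g$ plays in expectation. Give mean $1$ to its arms and mean $1/\gamma$ to all others. Then $\mathrm{Rew}^\pi(T)\le amT(1/\gamma+1/g)$, while $\mathrm{Rew}^*(T)=mT$. ∎

The greedy heuristic, which plays $f_u(F_t)$ at every round, falls below $\frac12$ as soon as $\gamma>1$.

**Theorem 2.** *For every $\gamma\ge1$ and $\epsilon>0$, there is an instance with an exact oracle and a $\gamma$-estimate $u$ on which the greedy heuristic has asymptotic ratio at most $\frac1{1+\gamma}+\epsilon$.*

*Proof sketch.* We arrange arms of delay $d$ in a $d\times d$ grid. A column can be played together with a set of *hub* arms that are never blocked, while a row cannot. Once the heuristic cycles through the rows, only one row is available at a time. Overestimating the grid then keeps it from ever playing the hub. The full proof is in Appendix A. ∎

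Confidence bonuses can sustain the same cycle.

**Definition 3 (Optimistic index policy).** An *index policy* plays $f_w(F_t)$, where the weight of an arm with observed rewards $x_1,\dots,x_n$ is a function $I_t(x_1,\dots,x_n)\in[0,1]$, equal to $1$ when $n=0$. It is *$c$-optimistic* if $\mathbb E[I_t(X_1,\dots,X_n)]\ge\frac12+\frac c{\sqrt n}$ for independent fair bits $X_j$ and all $t>n\ge1$.

The algorithm CBBSD-UCB of Atsidakou et al. (2021) is $\frac12$-optimistic. Indeed, for $t\ge2$ its index satisfies
$$\min\Big\{\hat\mu+\sqrt{\tfrac{3\ln t}{2n}},\,1\Big\}\ge\hat\mu+\frac{1-\hat\mu}{\sqrt n}.$$
Variance-aware bonuses are also of order at least $1/\sqrt n$ on fair bits.

**Theorem 3.** *For every $c\in(0,\frac12]$ there is $c'>0$ such that the following holds for arbitrarily large $T$. There is an instance with an exact oracle on which every $c$-optimistic index policy satisfies*
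$$\mathrm{Reg}_{1/2}(T)\ge c'\max\big\{\sqrt{krT},\ kT^{1/3}\big\}.$$

*Proof sketch.* In the grid above, we make the hub better than a row by a relative margin of order $1/d$. The bonuses hide this margin until each grid arm has been played $\Theta(d^2)$ times. The full proof is in Appendix A. ∎

Finally, every policy pays a constant per arm.

**Theorem 4.** *Let $\rho\in(0,\frac12]$ and $T\ge k\ge4/\rho$. Every bandit policy has $\rho$-regret at least $\rho^2k/8$ on some instance with $k$ arms and no blocking.*

*Proof.* Let the feasible sets have size at most one, and put $\epsilon=\frac{\rho k}{4T}$. When all rewards are zero, some arm $i$ is played at most $T/k$ times in expectation. Now give this arm Bernoulli$(\epsilon)$ rewards. The two runs can be coupled to agree until a nonzero reward appears, which has probability at most $\epsilon T/k=\rho/4$. Thus $\mathbb E[N_i]\le T/k+\rho T/4\le\rho T/2$ in the new instance. The regret is at least $\epsilon\rho T/2=\rho^2k/8$. ∎

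## 4 Coarse-Information Setting

Our algorithm keeps a weight $w_i$ for each arm. It is specified by two choices:

- nonempty intervals $[L_{i,t},U_{i,t}]\subseteq[0,1]$, computed from past observations;
- positive numbers $H_{i,1}\le H_{i,2}\le\cdots$, where $H_{i,n}$ is computed from the first $n$ delays of arm $i$.

We set $H_{i,0}=0$ and $Q_{i,n}=\sum_{j\le n}D_{i,j}^2$.

> **Algorithm 1: PACED-GREEDY**
>
> At each round $t=1,2,\dots$:
>
> 1. For every $i\in F_t$ that has never been played, set $w_i\leftarrow U_{i,t}$.
> 2. For every $i\in F_t$ that has been played $n\ge1$ times, let $\delta=D_{i,n}$ if $t$ is its first available round after the $n$-th play, and $\delta=0$ otherwise. Replace $w_i$ by the point of $[L_{i,t},U_{i,t}]$ closest to
> $$w_i+\frac{a-\delta}{H_{i,n}}.$$
> 3. Play $A_t=f_w(F_t)$.

**Theorem 5.** *Run PACED-GREEDY with intervals $[0,u_i]$ and $H_{i,n}=\sqrt{Q_{i,n}}$. If $u$ is a $\gamma$-estimate of $\mu$, then for every $T$,*
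$$\mathrm{Rew}^\pi(T)\ \ge\ \min\Big\{\frac a\gamma,\frac a{1+a}\Big\}\,\mathrm{Rew}^*(T)-\frac32\sqrt{KrT}-K .$$

The algorithm uses neither $\gamma$ nor any observed reward. Thus one policy meets the guarantee simultaneously for all mean vectors compatible with $u$.

We prove the theorem through three lemmas. The first is a variant of Lemmas 1 and 2 of Atsidakou et al. (2021), and is proved in Appendix B.

**Lemma 1.** *There are numbers $z_i\in[0,1/d_i]$ such that*

1. *$\mathrm{Rew}^*(T)\le T\sum_i\mu_iz_i+K$, and*
2. *$w(\mathrm{OPT}_w(S))\ge\sum_{i\in S}w_iz_i$ for all $S\subseteq A$ and $w\in\mathbb R^k_{\ge0}$.*

Consider any policy that plays $A_t=f_{w_t}(F_t)$, with weights $w_t\in[0,1]^k$ determined by the past. Let $e_{i,t}=w_{i,t}-\mu_i$ be the signed error, and define
$$R_i=\mu_i\mathbb E[N_i],\qquad P_i=\mathbb E\sum_{t\le T:\,i\in A_t}e_{i,t},\qquad W_i=\mathbb E\sum_{t\le T:\,i\in F_t}e_{i,t},\qquad G_i=P_i-\frac a{d_i}W_i .$$
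Here $P_i$ is the total overestimate on the plays of arm $i$, which is the quantity that a UCB analysis bounds. We call $G_i$ the *imbalance* of the arm. The next lemma shows that each arm pays for overestimation or for blocking, but not for both, as long as its imbalance is small.

**Lemma 2.** *Every such policy satisfies*
$$a\big(\mathrm{Rew}^*(T)-K\big)\le\sum_{i\in A}\max\Big\{R_i+P_i,\ \Big(1+a-\frac a{d_i}\Big)R_i+G_i\Big\}.$$

*Proof.* By Definition 1 and part 2 of Lemma 1,
$$\mathbb E[w_t(A_t)]\ge a\,\mathbb E\sum_{i\in F_t}z_iw_{i,t}.$$
Let $\phi_i$ be the expected number of rounds in which arm $i$ is available. Summing over $t$ gives
$$\sum_i(R_i+P_i)\ge a\sum_iz_i(\mu_i\phi_i+W_i).$$

Arm $i$ is unavailable in at most $\sum_{n\le N_i}(D_{i,n}-1)$ rounds. The event $\{n\le N_i\}$ is independent of $D_{i,n}$, so $\phi_i\ge T-(d_i-1)\mathbb E[N_i]$. Therefore
$$aT\sum_i\mu_iz_i\le\sum_i\Big[R_i+P_i+az_i\big((d_i-1)R_i-W_i\big)\Big].$$

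Each bracket is affine in $z_i\in[0,1/d_i]$. Its values at the two endpoints are the two terms of the maximum. Part 1 of Lemma 1 completes the proof. ∎

For the greedy heuristic, $W_i\ge0$ and so $G_i\le P_i\le(\gamma-1)R_i$. Lemma 2 then gives the ratio $\frac a{\gamma+a}$, which shows that Theorem 2 is tight.

To see how one can do better, suppose that an arm with long delays has a constant error $e$ and is blocked for a fraction $b$ of the time. Then
$$G_i\approx\frac T{d_i}\,e\,\big(b-a(1-b)\big)=\frac{(1+a)T}{d_i}\,e\,(b-\rho).$$
The player does not know $e$, but she observes $b$. Raising the weight while $b<\rho$, and lowering it while $b>\rho$, should therefore keep this product from staying positive. The following lemma makes this precise.

Fix an arm and drop its index. Let $e_{(n)}$ be the error at the round of its $n$-th play, and let $n(t)$ be the number of its plays before round $t$. Call round $t$ a *miss* if the arm is available, $n(t)\ge1$, and $\mu\notin[L_t,U_t]$.

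**Lemma 3.** *Suppose that $U_t\ge\mu$ whenever $n(t)=0$. Then PACED-GREEDY satisfies*
$$d\cdot G\le\mathbb E\Bigg[\frac12\sum_{n=1}^N\Big((H_n-H_{n-1})\,e_{(n)}^2+\frac{D_n^2}{H_n}\Big)+\sum_{\text{misses }t\le T}\big(t+H_{n(t)}\big)\Bigg].$$

*Proof.* The delay $D_n$ is independent of $e_{(n)}\mathbb 1\{n\le N\}$. Hence
$$d\cdot G=\mathbb E\Big[\sum_{n\le N}D_ne_{(n)}-a\sum_{t\le T:\text{ available}}e_t\Big].\tag{1}$$
We bound the bracket on every sample path.

*One update.* Consider Step 2 at round $t$, with $H=H_{n(t)}$. Let $w$ and $w'$ be the old and new weights, let $y=w+(a-\delta)/H$, and put $x=w-\mu$ and $x'=w'-\mu$. Since $\delta-a=H(x-x')+H(w'-y)$,
$$\begin{aligned}
\delta x-ax'&=\delta(x-x')+H(x-x')x'+H(w'-y)x'\\
&=\frac H2(x^2-x'^2)+\Big[\delta(x-x')-\frac H2(x-x')^2\Big]+H(w'-y)x'\\
&\le\frac H2(x^2-x'^2)+\frac{\delta^2}{2H}+H(w'-y)x'.
\end{aligned}\tag{2}$$

If $t$ is not a miss, then $w'$ is the projection of $y$ onto an interval containing $\mu$, so the last term is nonpositive. If $t$ is a miss, the last term is at most $H|w'-w|+|a-\delta|\le H+t$.

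*One phase.* For $1\le n\le N$, let phase $n$ consist of the available rounds after the $n$-th play, up to and including the next play. The last phase ends at round $T$. In phase $n$, the first update has $\delta=D_n$ and $x=e_{(n)}$, and all later updates have $\delta=0$. Put $e_{(N+1)}=0$. Summing (2) over the phase gives
$$D_ne_{(n)}-a\sum_{t\in\text{phase }n}e_t\le\frac{H_n}2\big(e_{(n)}^2-e_{(n+1)}^2\big)+\frac{D_n^2}{2H_n}+\sum_{\text{misses }t\in\text{phase }n}(t+H_n).$$
If the last phase is empty, this inequality holds by the AM–GM inequality.

*All phases.* In the rounds up to and including the first play we have $e_t\ge0$, so omitting them from the second sum in (1) can only increase the bracket. The claim follows by adding the phase inequalities and summing by parts. ∎

*Proof of Theorem 5.* There are no misses, and $|e_{(n)}|\le1$. Since $D_n^2/\sqrt{Q_n}\le2(\sqrt{Q_n}-\sqrt{Q_{n-1}})$, Lemma 3 gives
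$$G_i\le\frac3{2d_i}\mathbb E\sqrt{Q_{i,N_i}}\le\frac32\sqrt{\kappa_i\mathbb E[N_i]},$$
where the second step uses Jensen's inequality and Wald's identity. Moreover, $w_{i,t}\le u_i\le\gamma\mu_i$ implies $R_i+P_i\le\gamma R_i$.

By Lemma 2, the Cauchy–Schwarz inequality and $\sum_iN_i\le rT$,
$$a\big(\mathrm{Rew}^*(T)-K\big)\le\max\{\gamma,1+a\}\,\mathrm{Rew}^\pi(T)+\frac32\sqrt{KrT}.$$
Dividing by $\max\{\gamma,1+a\}$ completes the proof. ∎

## 5 Bandit Setting

We now drop the estimate $u$ and let the player observe rewards. Lemma 2 tolerates a constant-factor overestimate in $P_i$, which few samples suffice to ensure. The remaining task is to make the imbalance polylogarithmic.

**Bandit algorithm.** Let $\hat\mu_{i,n}$ be the average of the first $n$ rewards of arm $i$, and let $\ell_t=4\ln t$. An arm that has never been played gets the interval $[0,1]$. An arm with $n\ge1$ plays before round $t$ gets
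$$L_{i,t}=\max\Big\{0,\ \hat\mu_{i,n}-\sqrt{\frac{\ell_t}{2n}}\Big\},\qquad U_{i,t}=\min\Big\{1,\ \hat\mu_{i,n}+\sqrt{\frac{2\hat\mu_{i,n}\ell_t}n}+\frac{2\ell_t}n\Big\}.$$
The upper radius is of a standard form (see, e.g., Kleinberg et al., 2008). We define PACED-BANDIT, denoted by $\tilde\pi$, to be Algorithm 1 with these intervals and with
$$H_{i,n}=\sqrt{n\,Q_{i,n}} .$$

**Regret analysis.** Fix $T\ge2$ and write $\ell=\ell_T$. The proofs of the next three lemmas are in Appendix C.

**Lemma 4.** *For each arm, round $t$ is a miss with probability at most $2/t^3$. If the $n$-th play of the arm occurs at a round $t\le T$ that is not a miss, then $e_{(n)}^2\le34\ell/n$.*

The overestimate is at most a small multiple of the collected reward, plus a polylogarithmic term.

**Lemma 5.** *For every arm, $P_i\le\frac a2R_i+\frac{6\ell^2}a$.*

For the imbalance, two effects multiply. The interval has width of order $1/\sqrt n$, and pacing cancels all but a $1/\sqrt n$ fraction of the error within it. Up to logarithms, the $n$-th play therefore costs $1/n$.

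**Lemma 6.** *For every arm, $G_i\le20\sqrt{\kappa_i}\,\ell^2$.*

Together with Lemma 2, these estimates give our regret bound.

**Theorem 6.** *Let $B=\sum_{i\in A}\big(320\sqrt{\kappa_i}+96/a\big)$. For every instance and every $T\ge2$,*
$$\mathrm{Reg}^{\tilde\pi}_\rho(T)\le K+B\ln^2T-\frac{\rho^2}{2\bar d}\,\mathrm{Rew}^*(T).$$
*Moreover, if some arm that is feasible on its own has mean $\mu^*>0$, then*
$$\sup_{T\ge2}\ \mathrm{Reg}^{\tilde\pi}_\rho(T)\le K+4B\ln^2\Big(\frac{6B\bar d^{\,2}}{\rho^2\mu^*}\Big).$$

*Proof.* Put $\theta=1+a-\frac a{2\bar d}$, so that $1+\frac a2\le\theta\le1+a$. By Lemmas 5 and 6, the $i$-th maximum in Lemma 2 is at most $\theta R_i+(20\sqrt{\kappa_i}+6/a)\ell^2$. Hence
$$\mathrm{Rew}^{\tilde\pi}(T)\ge\frac a\theta\,\mathrm{Rew}^*(T)-K-B\ln^2T .$$
The first claim follows from
$$\frac a\theta-\rho=\frac{a^2}{2\bar d\,\theta(1+a)}\ge\frac{\rho^2}{2\bar d}.$$

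For the second claim, consider playing the given arm whenever it is available. The delays of its plays sum to at least $T$, so Wald's identity gives $\mathrm{Rew}^*(T)\ge\mu^*T/\bar d$. The regret is therefore at most $K+B\ln^2T-\lambda T$, where $\lambda=\rho^2\mu^*/(2\bar d^{\,2})$. Since $\ln^2T\le3\sqrt T$, this is at most $K$ when $T\ge(3B/\lambda)^2$. For smaller $T$ it is at most $K+4B\ln^2(3B/\lambda)$. ∎

For fixed $a$ and bounded $\kappa_i$, Theorems 4 and 6 place the minimax $\rho$-regret between $\Omega(k)$ and $\mathcal O(k\log^2T)$. For fixed $a$ and arbitrary delays bounded by $d_{\max}$, the inequality $\sqrt{\kappa_i}\ln^2T\le\kappa_i+\ln^4T$ gives $\mathcal O(kd_{\max}+k\log^4T)$. Thus the square-root term disappears for every delay distribution allowed by Atsidakou et al. (2021).

The same algorithm also keeps the usual guarantee in the absence of blocking. Lemma 4 implies $P_i\le2\sqrt{34\ell\,\mathbb E[N_i]}+1$, and when $d_i=1$ both coefficients of $R_i$ in Lemma 2 equal one. With Lemma 6, this yields
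$$a\,\mathrm{Rew}^*(T)-\mathrm{Rew}^{\tilde\pi}(T)=\mathcal O\big(\sqrt{krT\log T}+k\log^2T\big).$$

We do not know whether efficient algorithms need the logarithmic factors in Theorem 6, or any dependence on the $\kappa_i$.

## A Unconditional Hardness

Papadigenopoulos & Caramanis (2021) showed that the greedy ratio $\frac12$ is tight for exact means. The construction below is designed to track the effect of errors.

Let $d\ge3$, let $m$ be a multiple of $d$, and let $h<m$. The instance has the following parts.

- There are $md$ *cells* of delay $d$. They are partitioned into rows $\mathcal R_1,\dots,\mathcal R_d$, and also into columns $\mathcal C_1,\dots,\mathcal C_d$. Each row meets each column in $m/d$ cells.
- Each row has its own set $\mathcal S_j$ of $m$ *starters*, whose common delay is a multiple of $d$.
- The *hub* $\mathcal H$ consists of $h$ arms of delay $1$ and reward $1$.
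- A set is feasible if it lies in some $\mathcal R_j\cup\mathcal S_j$ or some $\mathcal C_j\cup\mathcal H$.

The oracle intersects each of these $2d$ sets with its input and returns the heaviest intersection, breaking ties by the smallest $j$. This is an exact oracle. Playing the sets $\mathcal C_j\cup\mathcal H$ in cyclic order is a valid schedule. If the cells have mean $\nu$, it shows that
$$\mathrm{Rew}^*(T)\ge T(\nu m+h).\tag{3}$$

Let $j(t)\in\{1,\dots,d\}$ be congruent to $t$ modulo $d$. We say that a policy *cycles* at round $t$ if it plays $\mathcal R_{j(t)}$ together with the available starters of that row.

**Claim 1.** *Suppose that a policy plays the oracle's answer for weights in $[0,1]$, and that arms never played have weight $1$. Then it cycles in rounds $1,\dots,d$. If it has cycled in all rounds before $t>d$, and the weight of $\mathcal R_{j(t)}$ at round $t$ exceeds $m/d+h$, then it cycles at round $t$.*

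*Proof.* In the first $d$ rounds, a row that has not been played has weight $2m$ together with its starters. Played rows and their starters are still blocked. A column together with the hub has weight at most $m+h<2m$.

At round $t>d$, the available cells are exactly those of row $j(t)$, and any available starters belong to this row. A column together with the hub therefore has available weight at most $m/d+h$. ∎

*Proof of Theorem 2.* Take $m=d$, $h=d-2$ and $u\equiv1$. Cells and starters have mean $1/\gamma$, and starters have delay $d^2$. Each row has weight $d>1+h$, so the heuristic cycles forever by Claim 1. When $d^2$ divides $T$, it collects $T(d+1)/\gamma$. By (3), its asymptotic ratio is at most
$$\frac{d+1}{d+\gamma(d-2)},$$
which tends to $\frac1{1+\gamma}$ as $d\to\infty$. ∎

*Proof of Theorem 3.* Let $d\ge10/c$ be even, and set
$$m=d^3,\qquad h=\frac m2+\frac{3m}d,\qquad M=\Big\lfloor\frac{c^2d^2}{25}\Big\rfloor,\qquad T=dM .$$
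Cells have Bernoulli$(\frac12)$ rewards. Starters have reward $0$ and delay $d$.

For $d<t\le T$, let $n=\lceil t/d\rceil-1$, so that $1\le n<M$, and define
$$Z_t=\sum_{i\in\mathcal R_{j(t)}}I_t(X_{i,1},\dots,X_{i,n}).$$
This is a sum of $m$ independent variables in $[0,1]$. Its mean is at least $m(\frac12+\frac c{\sqrt M})\ge\frac m2+\frac{5m}d$. By Hoeffding's inequality,
$$\mathbb P\Big(Z_t\le\frac m2+\frac{4m}d\Big)\le e^{-2m/d^2}=e^{-2d}.$$

If the policy has cycled before round $t$, then $Z_t$ is the weight of row $j(t)$. Since $m/d+h=\frac m2+\frac{4m}d$, Claim 1 and a union bound show that the policy cycles in all $T$ rounds, except with probability at most $d^3e^{-2d}$. Hence
$$\mathrm{Rew}^\pi(T)=\mathbb E\sum_{t\le T}\mu(A_t)\le\frac{mT}2+2mTd^3e^{-2d}\le\frac{mT}2+\frac{mT}{2d}.$$

By (3), $\frac12\mathrm{Rew}^*(T)\ge\frac{mT}2+\frac{3mT}{2d}$. The regret is therefore at least $mT/d=mM$.

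Finally, $k\le3md$, $r=2m$ and $T\le d^3$. So both $\sqrt{krT}$ and $kT^{1/3}$ are at most $3md^2$. Since $M\ge c^2d^2/50$, the theorem holds with $c'=c^2/150$. ∎

## B Coarse-Information Setting

We use the following inequality of Lorden (1970). Let $S_n$ be the partial sums of i.i.d. copies of a positive random variable $D$. For $b\ge0$, let $\tau=\min\{n:S_n>b\}$. Then $\mathbb E[S_\tau]\le b+\mathbb E[D^2]/\mathbb E[D]$.

*Proof of Lemma 1.* Let $A_t^*$ and $N_i^*$ refer to an optimal policy. Apply the inequality to the delays of arm $i$, with $b=T-1$. The $n$-th play cannot occur before round $1+S_{n-1}$, so $N_i^*\le\tau$. By Wald's identity,
$$\mathbb E[N_i^*]\le\frac{\mathbb E[S_\tau]}{d_i}\le\frac T{d_i}+\kappa_i .$$
Set $z_i=\min\{\mathbb E[N_i^*]/T,\ 1/d_i\}$. Then $\mathbb E[N_i^*]\le Tz_i+\kappa_i$, which gives part 1.

For part 2, the set $S\cap A_t^*$ is feasible by Condition 2. Hence
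$$w(\mathrm{OPT}_w(S))\ge\frac1T\sum_{t\le T}\mathbb E\big[w(S\cap A_t^*)\big]=\sum_{i\in S}w_i\frac{\mathbb E[N_i^*]}T\ge\sum_{i\in S}w_iz_i .\qquad∎$$

## C Bandit Setting: Omitted Proofs

We fix an arm and drop its index. For $T\ge2$ we have $\ell\ge2.7$ and $\sum_{n\le T}1/n\le1+\ln T\le\ell$. The variables $\hat\mu_n$, $Q_n$ and $H_n$ are defined for all $n$ from the i.i.d. sequence $(X_n,D_n)_{n\ge1}$, whether or not the arm is played $n$ times.

*Proof of Lemma 4.* Fix $1\le n<t$ and put $x=\ell_t/n$. Hoeffding's inequality and the multiplicative Chernoff bound give
$$\mathbb P\big(\hat\mu_n>\mu+\sqrt{x/2}\big)\le t^{-4},\qquad\mathbb P\big(\hat\mu_n<\mu-\sqrt{2\mu x}\big)\le t^{-4}.$$
Outside the first event, $\mu$ is at least the lower endpoint. Outside the second, $(\sqrt\mu-\sqrt{x/2})^2\le\hat\mu_n+x/2$, and so
$$\mu\le\hat\mu_n+x+\sqrt{2\hat\mu_nx+x^2}\le\hat\mu_n+\sqrt{2\hat\mu_nx}+2x .$$
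A union bound over $n$ proves the first claim.

The interval has width at most $\min\{1,\ \sqrt{x/2}+\sqrt{2x}+2x\}\le\sqrt{17x}$. At the $n$-th play, it is built from $n-1$ samples. If $n\ge2$ and the round is not a miss, the interval contains both the weight and $\mu$. Hence $e_{(n)}^2\le17\ell/(n-1)\le34\ell/n$. For $n=1$ the bound is trivial. ∎

*Proof of Lemma 5.* Let $w_{(n)}$ be the weight at the $n$-th play. Then
$$P-\frac a2R=\mathbb E\sum_{n\le N}\Big(w_{(n)}-\big(1+\tfrac a2\big)\mu\Big).$$
The first term of the sum is at most $1$.

For $n\ge1$, the inequality $\sqrt{2\hat\mu x}\le a\hat\mu/4+2x/a$ gives $w_{(n+1)}\le(1+\frac a4)\hat\mu_n+\frac{4\ell}{an}$. Put $Y_n=(1+\frac a4)(\hat\mu_n-\mu)$. If $\mu>0$, then
$$w_{(n+1)}-\big(1+\tfrac a2\big)\mu\le Y_n-\frac{a\mu}4+\frac{4\ell}{an}\le\frac{Y_n^2}{a\mu}+\frac{4\ell}{an}.$$
If $\mu=0$, then $Y_n=0$ almost surely, and the same bound holds without the term $Y_n^2/(a\mu)$.

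The right-hand side is nonnegative, so we may sum it over all $n\le T$. A reward has variance at most $\mu$, which gives $\mathbb E[Y_n^2]\le2\mu/n$. Thus
$$P-\frac a2R\le1+\sum_{n\le T}\frac{2+4\ell}{an}\le\frac{6\ell^2}a .\qquad∎$$

*Proof of Lemma 6.* Let $s=\sqrt{\mathbb E[D_1^2]}=d\sqrt\kappa$. By Jensen's inequality, $\mathbb E\sqrt{Q_n}\le s\sqrt n$, and hence $\mathbb E[H_n]\le sn$. We split the bound of Lemma 3 into three parts.

*The terms $D_n^2/(2H_n)$.* The variable $H_n$ is symmetric in $D_1,\dots,D_n$. Therefore
$$\mathbb E\Big[\frac{D_n^2}{H_n}\Big]=\frac1n\,\mathbb E\Big[\frac{Q_n}{H_n}\Big]=\frac{\mathbb E\sqrt{Q_n}}{n^{3/2}}\le\frac sn .$$
After extending the sum from $n\le N$ to $n\le T$, these terms contribute at most $s\ell/2$.

*The terms $\frac12(H_n-H_{n-1})e_{(n)}^2$ at plays that are not misses.* By Lemma 4, their sum is at most
$$17\ell\sum_{n\le T}\frac{H_n-H_{n-1}}n=17\ell\Big(\frac{H_T}T+\sum_{n<T}\frac{H_n}{n(n+1)}\Big).$$
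Its expectation is at most $17\ell s\sum_{n\le T}1/n\le17s\ell^2$.

*The misses.* If the arm is available at round $t$, its past delays sum to less than $t$. Hence $H_{n(t)}\le t^{3/2}$.

If the arm is also played at this round, for the $n$-th time, then
$$\tfrac12(H_n-H_{n-1})e_{(n)}^2\le\tfrac12\sqrt t\,(t+D_n).$$
The delay $D_n$ is independent of the past and of the decision to play. So this term has conditional expectation at most $dt^{3/2}$.

A miss at round $t$ therefore contributes at most $t+t^{3/2}+dt^{3/2}\le3dt^{3/2}$ in conditional expectation. By Lemma 4, all misses together contribute at most $6d\sum_{t\ge2}t^{-3/2}\le12d$.

Adding the three parts and dividing by $d$, we obtain
$$G\le\sqrt\kappa\,\Big(17\ell^2+\frac\ell2\Big)+12\le20\sqrt\kappa\,\ell^2 .\qquad∎$$
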